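# A shifted Oja process for streaming canonical analysis of ergodic data with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define a stochastic approximation process that estimates the first $r$ components of a canonical analysis in dimension $p$ and stores $O(pr)$ numbers. It converges almost surely on every stationary ergodic stream with finite variance. Eigenvalues may be multiple and covariance matrices may be singular. With a sufficiently large gain, its error is at most of the order of the errors of the empirical mean and covariance, on each individual data sequence. No procedure can guarantee a smaller order. We also determine exactly which nonincreasing step sizes are admissible under a given moment assumption. Finally, we prove that the extended Oja process of Monnez converges under the same assumptions on the stream.

**Keywords:** ergodic data; generalized eigenvectors; heavy tails; stochastic approximation; streaming canonical analysis

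## 1. Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and use the spectral norm for matrices. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. If $Q\succeq0$, then $\|x\|_Q=(x^\top Qx)^{1/2}$. "Almost every" (a.e.) refers to Lebesgue measure, and "almost surely" (a.s.) to probability. The letter $C$ denotes a finite constant that may change from line to line and may depend on the trajectory.

Canonical analysis is defined as soon as the data have second moments. Its batch version is consistent whenever the empirical covariance converges. The convergence theorems available for stochastic approximation ask for much more.

Monnez, in the paper cited below as [M], runs regression processes in parallel with an extension of the process of Oja and Karhunen (1985). His Theorem 3 gives a.s. convergence for canonical correlation analysis (CCA). His Theorems 4–7 treat generalized CCA (gCCA), factorial and multiple correspondence analysis (FCA, MCA), and factorial discriminant analysis (FDA). The observations are i.i.d. and bounded, or have fourth moments if all past data are used at each step. The leading eigenvalues are simple, and quantitative variables satisfy no affine relation. The memory is quadratic in the dimension, and no rate is given for the vectors.

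Several processes with linear memory are known. Gao et al. (2019), Bhatia et al. (2018) and Li and Jordan (2021) estimate the first component from i.i.d. light-tailed data with an eigengap. Gemp, Chen and McWilliams (2023) treat several components with distinct eigenvalues. These methods use an inner least squares solver, a second time scale, or products of independent samples. We know of no earlier linear-memory result that requires only ergodicity and finite variance, even for $r=1$.

We prove the following.

- A process with memory $O(pr)$ converges on every stationary ergodic stream with finite variance. There is no assumption on the spectrum or the rank, and any step size $a/n$ works (Theorem 2).
- For $\beta\ge1$, nonincreasing step sizes with zero limit and infinite sum work for all i.i.d. streams with $2\beta$ moments if and only if they are $O(n^{-1/\beta})$ (Theorem 2).
- With a large enough gain, the process inherits the rate of the empirical mean and covariance, with no probabilistic assumption. When the leading eigenvalues are simple and the metric is invertible, the gain can be chosen online (Theorem 3). This rate is optimal (Proposition 1).
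- The processes of [M] themselves converge on ergodic streams with finite variance (Theorem 4).

These results are asymptotic. Unlike the bounds of Gao et al., Bhatia et al., and Li and Jordan, they do not give explicit finite-sample constants.

Several ingredients are borrowed. Finding a maximal ratio through a shift is the principle of Dinkelbach (1967). Storing an eigenvalue in the norm of the iterate appears in Hebbian rules for principal components (Yuille, Kammen and Cohen 1989, Zhang and Bao 1995); see Liu, Shao and Nan (2008) for related differential equations for matrix pairs. We use Hotelling's deflation with a running average, as Gemp et al. do. Our noise condition is of the type introduced by Kushner and Clark (1978). For *linear* recursions, convergence and rates were deduced from laws of large numbers by Walk and Zsidó (1989) and Kouritzin and Sadeghi (2015). Avoidance of unstable points by random initialization is studied by Lee et al. (2016), Muşat and Boumal (2026) and, pathwise, Qiu et al. (2026). Our unstable sets are non-isolated and move with time, so we give a direct invariant cone argument.

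Section 2 defines the process and states a deterministic theorem. Section 3 applies it to gCCA and CCA, and Section 4 to FCA, MCA and FDA. Section 5 returns to the processes of [M]. Section 6 contains the proofs.

## 2. A shifted Oja process

Let $A$ and $Q$ be unknown symmetric $(p,p)$ matrices with $0\preceq A\preceq qQ$, where $q>0$ is known. Let $R$ be the range of $Q$, let $d=\dim R$, and let $1\le r\le d$. Denote by $q\ge\lambda_1\ge\dots\ge\lambda_d\ge0$ the eigenvalues of the problem $Av=\lambda Qv$ on $R$. The target is the set
$$\mathcal V_r=\{(v_1,\dots,v_r)\in R^r:\ Av_i=\lambda_iQv_i,\ \ v_i^\top Qv_j=\mathbf 1_{i=j}\}.$$

Let $(A_n,Q_n)$ be observed matrices and $(a_n)$ step sizes. Put
$$\phi(t)=4q\,\frac{t-1}{t+1}.$$
For $i\le r$, start from $W_1^i=0$ and a vector $X_1^i$ with $\|X_1^i\|\le1/2$, and define
$$\Lambda_n^i=\phi(\|X_n^i\|^2),\qquad D_n^i=2q\sum_{j<i}\frac{W_n^j(W_n^j)^\top}{\langle X_n^j,W_n^j\rangle},$$
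$$X_{n+1}^i=X_n^i+a_n(A_n-\Lambda_n^iQ_n-D_n^i)X_n^i,\qquad W_{n+1}^i=W_n^i+a_n(Q_nX_n^i-W_n^i).\tag{1}$$
As a safeguard, $D_n^i$ is replaced by $0$ if one of its denominators is nonpositive or its trace is at least $1/a_n$.

The estimate of $\lambda_i$ is $\Lambda_n^i$. The estimate of $v_i$ is $V_n^i=X_n^i/\langle X_n^i,W_n^i\rangle^{1/2}$, set to $0$ if the inner product is nonpositive. The error is
$$e_n=\max_{i\le r}|\Lambda_n^i-\lambda_i|+\min_{v\in\mathcal V_r}\max_{i\le r}\|V_n^i-v_i\|_Q.$$

The largest eigenvalue of $A-sQ$ on $R$ has the sign of $\lambda_1-s$. The norm of $X_n^1$ therefore acts as a feedback on the shift. The recursion is linear in the current observation and has a single time scale, which is what allows us to dispense with independence. Assume:

**(H1)** $a_n>0$, $a_n\to0$, $\sum a_n=\infty$.

Let $t_n=\sum_{j<n}a_j$. For $k\ge1$, let $n_k=\min\{n:t_n\ge k\}$, and call $I_k=\{n_k,\dots,n_{k+1}-1\}$ the $k$th window. Then $\sum_{n\in I_k}a_n\to1$. Given a sequence $(\xi_n)$ and a bounded sequence $(\bar\xi_k)$ in a finite-dimensional normed space, put
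$$\delta_k=\max_{n\in I_k}\Big\|\sum_{j=n_k}^na_j(\xi_j-\bar\xi_k)\Big\|+\max_{n_k-1\le n<n_{k+1}}a_n,\tag{2}$$
an empty maximum being $0$. We say that $(\xi_n)$ *averages to* $(\bar\xi_k)$ if $\delta_k\to0$ and $\sup_k\sum_{n\in I_k}a_n\|\xi_n\|<\infty$. For positive semidefinite matrices, the second condition follows from the first by taking traces. Assume:

**(H2)** $A_n$ and $Q_n$ are positive semidefinite with ranges in $R$, and $(A_n,Q_n)$ averages to the constant $(A,Q)$.

Let $\mu$ be the smallest positive eigenvalue of $Q$. Let $\Delta$ be the smallest positive number among $q$ and the differences $\lambda_i-\lambda_j$, for $i\le r$ and $j\le d$. Put $\kappa=\min(1,\mu\Delta)$. It is positive even when eigenvalues are multiple.

**Theorem 1.** *Let $(a_n)$, $(A_n)$, $(Q_n)$ be fixed sequences satisfying H1 and H2. For a.e. initial value $(X_1^1,\dots,X_1^r)$, we have $e_n\to0$. Moreover, for each $\kappa'\in(0,\kappa)$,*
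$$\max_{n\in I_k}e_n\le C\sum_{l=1}^ke^{-\kappa'(k-l)}\delta_l,\tag{3}$$
*where $\delta_l$ is given by (2) for $(A_n,Q_n)$ and $(A,Q)$. If $\lambda_i$ is simple, then $V_n^i$ converges to $v_i$ or to $-v_i$ for $\|\cdot\|_Q$.*

## 3. Stochastic approximation for streaming canonical correlation analysis

### 3.1 Streaming gCCA and CCA

Let $Z$ be a square integrable random vector in $\mathbb R^p$, divided into $q$ blocks $Z^1,\dots,Z^q$. Let $z$ be its mean, $A$ its covariance matrix, and $Q$ the block diagonal part of $A$. The Cauchy–Schwarz inequality gives $A\preceq qQ$.

The general components of gCCA (Carroll 1968) are the variables $\lambda_i^{-1/2}v_i^\top(Z-z)$ with $\lambda_i>0$. In Theorem 4 of [M], $v_i$ and $\lambda_i$ are denoted by $c_i$ and $\nu_i$. The seminorm $\|\cdot\|_Q$ measures the $L^2$ error of the centered variables formed in each block.

CCA is the case $q=2$. If the $i$th canonical correlation $\rho_i$ is positive, then $\lambda_i=1+\rho_i$, and the two blocks of $\sqrt2\,v_i$ form an $i$th pair of canonical vectors.

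Cut a stream $Z_1,Z_2,\dots$ of copies of $Z$ into consecutive batches of sizes $m_n$. Let $\bar Z_n$ be the mean of all observations in the first $n$ batches. In (1), take
$$A_n=\frac1{m_n}\sum_{j\in\text{batch }n}(Z_j-\bar Z_n)(Z_j-\bar Z_n)^\top,\qquad Q_n=\text{block diagonal part of }A_n.$$
None of $A_n$, $Q_n$, $D_n^i$ has to be formed. Step $n$ costs $O(m_npr+pr^2)$ operations, and the memory is $O(pr)$ besides the current batch.

### 3.2 Almost sure convergence

Here $(a_n)$ and $(m_n)$ are deterministic. Consider the assumptions:

**(H3)** The initial value $(X_1^1,\dots,X_1^r)$ has a density and is independent of the stream.

**(H4a)** The stream is stationary and ergodic, $E\|Z\|^2<\infty$, $m_n$ is constant, and $a_n$ is nonincreasing and $O(1/n)$.

**(H4b)** The stream is i.i.d., and for some $\beta>1$, $E\|Z\|^{2\beta}<\infty$ and $a_n=O(n^{-1/\beta})$.

**(H4c)** The stream is i.i.d., $E\|Z\|^4<\infty$, and $\sum a_n^2<\infty$.

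**Theorem 2.** *Assume H1 and H3.*

*(i) Under any one of H4a, H4b, H4c, $e_n\to0$ a.s.*

*(ii) Assume H4c, $\sum a_n^{3/2}<\infty$, and $a_n/a_{n+1}\le1+\gamma a_n+\gamma_n$, where $\gamma,\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $\sum a_ne_n<\infty$ a.s.*

*(iii) Let $\beta\ge1$, and let $(a_n)$ be nonincreasing with $\sup n^{1/\beta}a_n=\infty$. There is an i.i.d. stream with $p=q=2$ and $E\|Z\|^{2\beta}<\infty$ for which, with $r=m_n=1$, we have $P(e_n\to0)=0$.*

The hypotheses of Theorems 3–7 of [M] imply H4c. Part (ii) extends to the vectors the summability that [M] obtains for the eigenvalues under its assumption H3b1, and needs no upper bound on $\gamma$.

### 3.3 Rate of convergence

Now let $m_n=1$, and let $(Z_n)$ be any fixed sequence in $\mathbb R^p$. Let $\varepsilon_n>0$ be nonincreasing with limit $0$, and let $n\varepsilon_n$ be nondecreasing. Assume:

**(H5)** The empirical mean and covariance of $Z_1,\dots,Z_n$ equal $z+O(\varepsilon_n)$ and $A+O(\varepsilon_n)$. Every $Z_n-z$ lies in the range of the block diagonal part $Q$ of $A$.

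The last condition is empty if $Q$ is invertible. It holds a.s. for copies of a random vector with mean $z$ and covariance $A$.

**Theorem 3.** *Assume H5.*

*(i) Let $a_n=a/n$ with $a>0$. For a.e. initial value, $e_n\to0$. If $a\kappa>1$, then $e_n=O(\varepsilon_n)$.*

*(ii) Suppose that $Q$ is invertible, $r<p$ and $\lambda_1>\dots>\lambda_{r+1}$. Then the step sizes can be computed online with memory $O(pr)$, without knowledge of $\kappa$ or $(\varepsilon_n)$, so that $e_n=O(\varepsilon_n)$ for a.e. initial value.*

The Marcinkiewicz–Zygmund law and the law of the iterated logarithm, applied to the entries of $Z$ and $ZZ^\top$, give:

**Corollary 1.** *Let the stream be i.i.d. and assume H3. Take $a_n=a/n$ with $a\kappa>1$, or the step sizes of Theorem 3(ii) when it applies. If $E\|Z\|^{2\beta}<\infty$ with $1<\beta<2$, then $e_n=O(n^{1/\beta-1})$ a.s. If $E\|Z\|^4<\infty$, then $e_n=O(\sqrt{\log\log n/n})$ a.s.*

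Rates for the empirical moments of mixing or long-memory streams transfer in the same way. Additional memory cannot improve the order in Theorem 3.

**Proposition 1.** *Suppose also that $n\varepsilon_n\to\infty$. For any functions $\hat\lambda_n=\hat\lambda_n(Z_1,\dots,Z_n)$, there is a sequence in $\{-1,1\}^2$ satisfying H5, with $q=2$, $Q=I$ and $\lambda_1>\lambda_2$, such that $\limsup|\hat\lambda_n-\lambda_1|/\varepsilon_n>0$.*

## 4. Stochastic approximation for streaming correspondence and discriminant analysis

Since $Q$ may be singular, a block may consist of the indicators of the categories of a qualitative variable. The all-ones vector of that block lies in the kernel of $Q$, so there is no trivial eigenvalue to remove.

FCA is CCA of two such blocks, and MCA is gCCA of $q$ such blocks. FDA is CCA of a quantitative block and an indicator block, and its positive squared correlation ratios are the numbers $(\lambda_i-1)^2$ with $\lambda_i>1$. Theorems 2 and 3(i) thus cover these three analyses with the same process (1).

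## 5. The extended Oja process on ergodic streams

The processes of [M] have two layers. The first consists of regressions of one block on another,
$$Y_{n+1}=Y_n-a_n(F_nY_n-G_n).\tag{4}$$
Here $F_n$ and $G_n$ are submatrices of the empirical second moment matrix of $(Z^\top,1)^\top$. They are computed on the current batch or on all data received, and $F$ and $G$ denote their population values. Convex combinations of the two versions of $Y_n$ are allowed.

By products or block assembly, the regression estimates give an estimate $B_n$ of a matrix $B$ that is symmetric for a metric $\Omega$. This metric has an empirical estimate $\Omega_n$, which we replace by $I$ when it is not positive definite. The second layer obtains $(X_{n+1}^i)_{i\le r}$ by Gram–Schmidt orthonormalization, for $\Omega_{n+1}$, of $((I+a_nB_n)X_n^i)_{i\le r}$.

We keep the structural assumptions of [M]:

**(H6)** The matrices $F$ and $\Omega$ are positive definite, the $r$ largest eigenvalues of $B$ are simple, and every $I+a_nB_n$ is invertible.

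**Theorem 4.** *Assume H1, H3, H6 and one of H4a, H4b, H4c. Almost surely, for $i\le r$, $X_n^i$ converges to an $\Omega$-normed eigenvector of $B$ for its $i$th largest eigenvalue, and $(X_n^i)^\top\Omega_nB_nX_n^i$ converges to this eigenvalue.*

*If the regressions use all data received, the same holds under H1, H3 and H6 for every stationary ergodic stream with finite variance, with no further condition on the step sizes or batch sizes.*

## 6. Proofs

We use Ostrowski's theorem (Horn and Johnson 2013, Theorem 4.5.9) in the following form.

**Lemma A.** *Let $Q\succeq\mu I$ with $\mu>0$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of a symmetric pair $(S,Q)$. The $j$th largest eigenvalue of $S-\sigma Q$ is $\theta_j(\sigma_j-\sigma)$ for some $\theta_j\in[\mu,\|Q\|]$.*

### Three lemmas

Assumption H1 is in force throughout.

**Lemma 1.** *Let $(\xi_n)$ average to $(\bar\xi_k)$. Let $f(y,\xi)$ be linear in $\xi$, with*
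$$\|f(y,\xi)-f(y',\xi)\|\le L\|\xi\|\,\|y-y'\|,\qquad \|f(0,\xi)\|\le b\|\xi\|.$$
*Let $\Phi^k$ be the flow of $\dot y=f(y,\bar\xi_k)$. For large $k$ and every $y$, the recursion $y_{n+1}=y_n+a_nf(y_n,\xi_n)$ started at $y_{n_k}=y$ satisfies*
$$\max_{n\in I_k}\|y_n-\Phi^k_{t_n-k}(y)\|+\|y_{n_{k+1}}-\Phi_1^k(y)\|\le C\delta_k(\|y\|+b),$$
*with $C$ independent of $k$ and $y$. If $f$ is only smooth in $y$ on an open set, the left side is at most $C\delta_k$ for large $k$, uniformly over the $y$ whose orbit on $[0,2]$ lies in a given compact subset.*

*Proof.* Put $\varrho=\|y\|+b$ and $z_n=\Phi^k_{t_n-k}(y)$. On $[0,2]$, the orbit and its velocity are $O(\varrho)$. Since $t_{n_k}-k\le\delta_k$ and $\sum_{I_k}a_j^2\le2\delta_k$,
$$z_n=y+\sum_{j=n_k}^{n-1}a_jf(z_j,\bar\xi_k)+O(\varrho\delta_k),\qquad n_k\le n\le n_{k+1}.$$
The linear maps $f(z_j,\cdot)$ have norm and total variation $O(\varrho)$ over the window. Summation by parts therefore allows us to replace $\bar\xi_k$ by $\xi_j$ at a cost $O(\varrho\delta_k)$. Hence
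$$\|y_n-z_n\|\le C\varrho\delta_k+L\sum_{j=n_k}^{n-1}a_j\|\xi_j\|\,\|y_j-z_j\|.$$
The discrete Gronwall inequality and $0\le t_{n_{k+1}}-k-1\le\delta_k$ give the first claim.

For the second, multiply $f$ by a smooth compactly supported function equal to $1$ near the compact set. The modified iterates stay within $C\delta_k$ of that set. For large $k$, they are therefore the original iterates. ∎

**Lemma 2.** *Let $(F_n,G_n)$ average to $(F,\bar G_k)$, where $F$ is positive definite and $\bar G_{k+1}-\bar G_k\to0$. Then every solution of (4) satisfies $\max_{n\in I_k}\|Y_n-F^{-1}\bar G_k\|\to0$.*

*Proof.* Let $u_k=\|Y_{n_k}-F^{-1}\bar G_k\|$. Lemma 1 gives $u_{k+1}\le(\|e^{-F}\|+o(1))u_k+o(1)$, so $u_k\to0$. Lemma 1 also controls the indices inside each window. ∎

The main step concerns a single vector and a slowly moving matrix.

**Lemma 3.** *Let $Q\succeq\mu I$ on $\mathbb R^d$, and let $\psi(t)=\phi(t+c)$ with $0\le c\le1/4$. Let $\mathcal S$ be a compact set of symmetric matrices such that all pairs $(S,Q)$, $S\in\mathcal S$, have the same eigenvalues $q\ge\sigma_1\ge\dots\ge\sigma_d\ge-2q$.*

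*Let $\bar S_k\in\mathcal S$ satisfy $\bar S_{k+1}-\bar S_k\to0$. Suppose that the symmetric pairs $(S_n,Q_n)$ average to $(\bar S_k,Q)$, that $Q_n\succeq0$, and that $I+a_nS_n$ is positive definite. For a.e. $x_1$, the sequence*
$$x_{n+1}=x_n+a_n\big(S_n-\psi(\|x_n\|^2)Q_n\big)x_n$$
*satisfies, with $\sigma=\sigma_1$,*
$$\psi(\|x_n\|^2)\to\sigma,\qquad(\bar S_k-\sigma Q)x_{n_k}\to0,\qquad\max_{n_k\le n\le n_{k+1}}\|x_n-x_{n_k}\|\to0.\tag{5}$$

*Proof.* Write $y_k=x_{n_k}$. The function $\psi$ has positive derivative, tends to $4q$ at infinity, and satisfies $\psi(0)\le-12q/5$.

*Step 1: null sets.* The map $x_n\mapsto x_{n+1}$ is real analytic. Its derivative at $0$ is $I+a_nS_n-a_n\psi(0)Q_n$, which is positive definite. Its critical set is therefore null, and outside that set it is a local diffeomorphism. So preimages of null sets under it are null, and the same holds for finite compositions. In particular, for a.e. $x_1$, no $x_n$ is zero. Consider such an $x_1$.

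*Step 2: stability.* Let $\Phi^S$ be the flow of $\dot x=Hx$, where $H=S-sQ$ and $s=\psi(\|x\|^2)$. The map $x\mapsto\psi(\|x\|^2)x$ is globally Lipschitz. Lemma 1 with $b=0$ gives
$$y_{k+1}=\Phi_1^{\bar S_k}(y_k)+o(\|y_k\|).\tag{6}$$
Put $u=x/\|x\|$ and $h=u^\top Hu$, so that $\frac{d}{dt}\log\|x\|=h$. The function $h$ is bounded. Since $-2qQ\preceq S\preceq qQ$, we have $h\le-q\mu$ for large $\|x\|$ and $h\ge q\mu/5$ for small $\|x\|$.

By (6), for large $k$, the sequence $\log\|y_k\|$ has bounded increments and moves towards $0$ whenever its absolute value is large. Thus $(y_k)$ stays in a compact set $\mathcal K\subset\mathbb R^d\setminus\{0\}$.

*Step 3: convergence to some eigenvalue.* Along the flow,
$$\dot s=2\psi'(\|x\|^2)\|x\|^2h,\qquad\dot h=2\|Hu-hu\|^2-\dot s\,u^\top Qu.\tag{7}$$
Multiplied by a suitable positive integrating factor, $h$ is thus nondecreasing. So $h$ is negative on an initial time interval, possibly empty or unbounded, and nonnegative afterwards. Define
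$$\ell(x,S)=s+\frac2\mu\min(h,0).$$
While $h<0$, (7) gives $\dot\ell\ge\dot s(1-2u^\top Qu/\mu)\ge-\dot s>0$. Afterwards, $\dot\ell=\dot s\ge0$. If $\ell$ is constant on $[0,1]$, then $h$ vanishes there, and (7) gives $Hu=0$.

Hence the continuous function $\Gamma(x,S)=\ell(\Phi_1^S(x),S)-\ell(x,S)$ is nonnegative and vanishes only where $Sx=sQx$. At such a point, $\ell=s\in\{\sigma_1,\dots,\sigma_d\}$.

We now use a standard argument (compare Benaïm 1999). By (6) and uniform continuity, $\ell_k=\ell(y_k,\bar S_k)$ satisfies
$$\ell_{k+1}=\ell_k+\Gamma(y_k,\bar S_k)+o(1).$$
Suppose that $\ell_k$ does not converge. Choose $\liminf\ell_k<\alpha<\alpha'<\limsup\ell_k$ such that $[\alpha,\alpha']$ contains no $\sigma_j$. On the part of $\mathcal K\times\mathcal S$ where $\ell\in[\alpha,\alpha']$, the function $\Gamma$ is bounded away from $0$. For large $k$, $\ell_k\ge\alpha$ then implies $\ell_{k+1}\ge\alpha$, a contradiction.

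So $\ell_k$ has a limit $\sigma$, and $\Gamma(y_k,\bar S_k)\to0$. Every limit point of $(y_k,\bar S_k)$ satisfies $Sx=sQx$ and $s=\sigma$. Together with Lemma 1, this proves (5) for some $\sigma\in\{\sigma_1,\dots,\sigma_d\}$.

*Step 4: expansion near a lower eigenvalue.* Fix an eigenvalue $\sigma<\sigma_1$, and put
$$H_k=\bar S_k-\sigma Q,\qquad\mathcal E_k=\{x:\ H_kx=0,\ \psi(\|x\|^2)=\sigma\}.$$
By Lemma A, $H_k$ has a positive eigenvalue, and its nonzero eigenvalues have modulus at least some $g>0$ independent of $k$. Let $P_k\ne0$ be the orthogonal projector on the sum of its eigenspaces with positive eigenvalue. It is a fixed continuous function of $H_k$, so $P_{k+1}-P_k\to0$. It vanishes on $\mathcal E_k$. Also, (5) implies $\operatorname{dist}(y_k,\mathcal E_k)\to0$.

At $x\in\mathcal E_k$, the Jacobian of the vector field is $J=H_k-2\psi'Qxx^\top$, where $\psi'=\psi'(\|x\|^2)$. With $\omega=2\psi'x^\top Qx>0$, we have $x^\top J=-\omega x^\top$. Variation of constants gives
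$$e^{tJ}w=e^{tH_k}w-2\psi'\langle x,w\rangle\int_0^te^{-\omega\tau}e^{(t-\tau)H_k}Qx\,d\tau.$$
Now $\langle x,w\rangle=\langle x,(I-P_k)w\rangle$ and $\|(I-P_k)e^{tH_k}\|\le1$ for $t\ge0$. With $K=1+\|Q\|/\mu$, it follows that
$$e^{tJ}P_kw=e^{tH_k}P_kw,\qquad\|(I-P_k)e^{tJ}w\|\le K\|(I-P_k)w\|.$$
Choose an integer $T$ with $e^{gT}\ge2K+2$. Then choose $\theta\in(0,1]$ with $\theta\|e^{TJ}\|\le1$ for all $k$ and $x\in\mathcal E_k$. On the cone
$$\mathcal C_k=\{w:\|(I-P_k)w\|\le\theta\|P_kw\|\}$$
we obtain
$$\|P_ke^{TJ}w\|\ge(2K+1)\|P_kw\|,\qquad\|(I-P_k)e^{TJ}w\|\le K\theta\|P_kw\|.\tag{8}$$

Let $\Psi_k$ be the map $y_k\mapsto y_{k+T}$. The iterate and its derivative with respect to the starting point together satisfy a recursion that is smooth in the state and linear in $(S_n,Q_n)$. Apply the second part of Lemma 1 to this recursion on $T$ successive windows, and use $\bar S_{k+1}-\bar S_k\to0$. This shows that $\Psi_k-\Phi_T^{\bar S_k}\to0$ in $C^1$ on bounded sets.

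At $x\in\mathcal E_k$, the derivative of $\Phi_T^{\bar S_k}$ is $e^{TJ}$. So for small $\eta$ and large $k$, the derivative of $\Psi_k$ is uniformly close to $e^{TJ}$ on the ball of radius $2\eta$ about $x$. Likewise, $P_{k+T}$ is close to $P_k$. Integrating the derivative along a segment and using (8), we find $\eta>0$ and $k_0$ with the following property. If $k\ge k_0$, if $y$ and $y'$ are within $2\eta$ of a common point of $\mathcal E_k$, and if $y'-y\in\mathcal C_k$, then
$$\Psi_k(y')-\Psi_k(y)\in\mathcal C_{k+T},\qquad\|P_{k+T}(\Psi_k(y')-\Psi_k(y))\|\ge2K\|P_k(y'-y)\|.\tag{9}$$

*Step 5: exclusion of the lower eigenvalues.* For $k\ge k_0$, let $\mathcal N_k$ be the closed set of values of $y_k$ for which $\operatorname{dist}(y_{k+jT},\mathcal E_{k+jT})\le\eta/4$ for all $j\ge0$. Then $\Psi_k(\mathcal N_k)\subset\mathcal N_{k+T}$, and any $y,y'\in\mathcal N_k$ satisfy $\|P_k(y'-y)\|\le\eta/2$.

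Suppose that two distinct points of $\mathcal N_k$ have their difference in $\mathcal C_k$. Their distance is at most $\eta$, so (9) applies. It then applies to their images, and so on. The projected difference grows geometrically, which contradicts the bound $\eta/2$.

Thus $\mathcal N_k$ meets each line parallel to a fixed nonzero vector in the range of $P_k$ at most once. By Fubini's theorem, $\mathcal N_k$ is null. Every trajectory satisfying (5) with this $\sigma$ has $y_k\in\mathcal N_k$ for some $k\ge k_0$. By Step 1, the corresponding values of $x_1$ form a null set. ∎

### Proof of Theorem 1

*Reduction.* Every $W_n^i$ lies in $R$, and $A_n$, $Q_n$, $D_n^i$ vanish on $R^\perp$. The component of $X_n^i$ in $R^\perp$ is therefore constant, with squared norm $c_i\le1/4$. Fix these components. The components in $R$ follow (1) with $\phi$ replaced by $\psi_i=\phi(\cdot+c_i)$, and $\|\cdot\|_Q$ ignores $R^\perp$. By Fubini's theorem, we may work in $R$, where $Q\succeq\mu I$.

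*Convergence.* We prove by induction on $i$ that, for a.e. $(X_1^1,\dots,X_1^i)$ and all $j\le i$,
$$\Lambda_n^j\to\lambda_j,\qquad W_n^j-QX_n^j\to0,\qquad\max_{n_k\le n\le n_{k+1}}\|X_n^j-X_{n_k}^j\|\to0,$$
and that the distance from $(V_n^1,\dots,V_n^i)$ to $\mathcal V_i$ tends to $0$.

Fix initial values for which this holds at rank $i-1$; there is nothing to fix if $i=1$. They determine $(D_n^i)$, which does not depend on $X_1^i$. For $j<i$, $\|X_n^j\|$ has a positive limit. The denominators of $D_n^i$ are thus eventually bounded below by a positive constant, and the safeguard acts only finitely often.

Let $(\bar v_k^j)_{j<i}$ be a point of $\mathcal V_{i-1}$ nearest to $(V_{n_k}^j)_{j<i}$. Set
$$S_n=A_n-D_n^i,\qquad\bar S_k=A-2q\sum_{j<i}Q\bar v_k^j(\bar v_k^j)^\top Q.$$
By the induction hypothesis, $\bar S_{k+1}-\bar S_k\to0$ and $\max_{n\in I_k}\|A-D_n^i-\bar S_k\|\to0$. Hence $(S_n,Q_n)$ averages to $(\bar S_k,Q)$. The safeguard makes $I+a_nS_n$ positive definite for every $n$.

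The matrices $\bar S_k$ lie in a compact set parametrized by $\mathcal V_{i-1}$. For every $S$ in this set, the eigenvalues of $(S,Q)$ are $\lambda_i,\dots,\lambda_d$ and the numbers $\lambda_j-2q\in[-2q,-q]$ for $j<i$. The largest is $\lambda_i$, and
$$\ker(\bar S_k-\lambda_iQ)=\{v:\ Av=\lambda_iQv,\ v^\top Q\bar v_k^j=0\text{ for }j<i\}.$$
Lemma 3 gives (5) with $\sigma=\lambda_i$ for a.e. $X_1^i$. By Lemma A, the distance from $X_{n_k}^i$ to this kernel tends to $0$. Next, $(Q_nX_n^i)$ averages to $(QX_{n_k}^i)$, so Lemma 2 with $F_n=I$ gives $W_n^i-QX_n^i\to0$. Thus $V_n^i=X_n^i/\|X_n^i\|_Q+o(1)$, and Fubini's theorem completes the induction.

This proves $e_n\to0$. Since $V_{n+1}^i-V_n^i\to0$, the sign is eventually constant when $\lambda_i$ is simple.

*Rate.* Let $Y_n=(X_n^1,W_n^1,\dots,X_n^r,W_n^r)$. Let $\mathcal M$ be the set of points $(x^i,Qx^i)_{i\le r}$ such that, for some $v\in\mathcal V_r$, each $x^i$ is the positive multiple of $v_i$ with $\psi_i(\|x^i\|^2)=\lambda_i$.

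The set $\mathcal M$ is a compact smooth manifold diffeomorphic to $\mathcal V_r$, which is a product of Stiefel manifolds. Its dimension is $\sum_{i\le r}(d_i-1)$, where $d_i=\#\{j\ge i:\lambda_j=\lambda_i\}$. We have shown that $\operatorname{dist}(Y_n,\mathcal M)\to0$. The estimates are smooth functions of $Y_n$ near $\mathcal M$, so $e_n\le C\operatorname{dist}(Y_n,\mathcal M)$ for large $n$.

For large $n$, recursion (1) has the form of Lemma 1, with $\xi_n=(A_n,Q_n,1)$ and $f$ smooth near $\mathcal M$. Let $\Phi$ be the flow for $(A,Q,1)$. All points of $\mathcal M$ are equilibria. At such a point, the Jacobian $J$ is block triangular. Its diagonal blocks are $-I$, for each $W^i$, and
$$J_i=H_i-2\psi_i'(\|x^i\|^2)\,Qx^i(x^i)^\top,\qquad H_i=A-D^i-\lambda_iQ.$$
The hyperplane $(x^i)^\perp$ is invariant under $J_i$, and $J_i=H_i$ there. By Lemma A, this restriction has the eigenvalue $0$ with multiplicity $d_i-1$, and its other eigenvalues are at most $-\mu\Delta$.

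The last eigenvalue of $J_i$ is $-2\psi_i'(t)(x^i)^\top Qx^i$, where $t=\|x^i\|^2$. Since $\psi_i(t)\in[0,q]$, we have $t+c_i\in[1,5/3]$. Hence $t\ge3/4$ and $\psi_i'(t)\ge9q/8$, and this eigenvalue is at most $-q\mu$.

All nonzero eigenvalues of $J$ are therefore real and at most $-\kappa$, and $0$ has algebraic multiplicity $\dim\mathcal M$. The tangent space of $\mathcal M$ lies in $\ker J$, so it is the whole generalized eigenspace of $0$.

Fix $\kappa''\in(\kappa',\kappa)$. Cauchy's formula on fixed contours gives, uniformly on $\mathcal M$,
$$e^{tJ}=\Pi+O(e^{-\kappa''t}),$$
where $\Pi$ is a uniformly bounded projector on the tangent space. Let $Y$ be at distance $\epsilon$ from $\mathcal M$, with nearest point $Y_*$. For fixed $T$,
$$\Phi_T(Y)=Y_*+e^{TJ}(Y-Y_*)+O(\epsilon^2),$$
and $Y_*+\Pi(Y-Y_*)$ is within $O(\epsilon^2)$ of $\mathcal M$. Taking first the integer $T$ large and then $\epsilon$ small, we get $\operatorname{dist}(\Phi_T(Y),\mathcal M)\le e^{-\kappa'T}\epsilon$.

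Put $u_k=\operatorname{dist}(Y_{n_k},\mathcal M)$. For large $k$, Lemma 1 now yields
$$u_{k+T}\le e^{-\kappa'T}u_k+C\sum_{l=k}^{k+T-1}\delta_l,\qquad\max_{n\in I_k}\operatorname{dist}(Y_n,\mathcal M)\le C(u_k+\delta_k).$$
Iteration gives (3). The initial term is absorbed in $C$ because $\delta_1>0$. ∎

### Proof of Theorem 2

Let $\xi_n$ be the mean of $\tilde Z\tilde Z^\top$ over batch $n$, where $\tilde Z=(Z^\top,1)^\top$. Let $\bar\xi$ be its expectation, and let $\delta_k'$ be the quantity (2) for $\xi_n$ and $\bar\xi$. We have $A_n=L_n\xi_nL_n^\top$ and $A=L\bar\xi L^\top$, with $L_n=(I,-\bar Z_n)$ and $L=(I,-z)$. Since $\bar Z_n\to z$ a.s.,
$$\delta_k\le C\delta_k'+C\sum_{n\in I_k}a_n\|\xi_n\|\,\|\bar Z_n-z\|.\tag{10}$$
Almost surely all $Z_j-z$ lie in $R$, so the ranges of $A_n$ and $Q_n$ lie in $R$. As $\xi_n\succeq0$, H2 follows from $\delta_k'\to0$.

(i) By Theorem 1, H3 and Fubini's theorem, it suffices to prove $\delta_k'\to0$ a.s.

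*Under H4a.* Put $U_n=\sum_{j\le n}(\xi_j-\bar\xi)$. Suppose that $\|U_j\|\le\epsilon j$ for $j\ge m-1$ and that $a_j$ is nonincreasing on $[m,n]$. Summation by parts gives
$$\Big\|\sum_{j=m}^na_j(\xi_j-\bar\xi)\Big\|\le\epsilon\Big(2ma_m+\sum_{j=m}^na_j\Big).\tag{11}$$
Birkhoff's theorem gives $U_n=o(n)$ a.s., and $ma_m$ is bounded. Hence $\delta'_k\to0$.

*Under H4b.* This is a law of large numbers for delayed sums, in the manner of Chow (1973). Let $\zeta_n$ be a fixed entry of $\xi_n-\bar\xi$. These variables are independent and centered. By Doob's inequality for the reversed martingale of sample means, all $|\zeta_n|$ are stochastically dominated by one variable $\zeta^*\in L^\beta$.

Put $\zeta_n'=\zeta_n\mathbf 1_{a_n|\zeta_n|\le1}$. By the Borel–Cantelli lemma, $\zeta_n'=\zeta_n$ eventually. By uniform integrability, $E\zeta_n'\to0$. For $s>\max(\beta,2)$,
$$\sum_nE|a_n\zeta_n'|^s\le E\sum_n\min(1,Cn^{-1/\beta}\zeta^*)^s\le CE(\zeta^*)^\beta<\infty.$$
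Let $b=\min(\beta,2)$. Since $n_k\ge k/\sup a_n$,
$$w_k:=\sum_{n\in I_k}E(a_n\zeta_n')^2\le C\sum_{n\in I_k}a_n^b=O(k^{-(b-1)/\beta}).$$
The inequalities of Doob and Rosenthal give
$$E\max_{n\in I_k}\Big|\sum_{j=n_k}^na_j(\zeta_j'-E\zeta_j')\Big|^s\le Cw_k^{s/2}+C\sum_{n\in I_k}E|a_n\zeta_n'|^s.$$
For large $s$, the right side is summable in $k$. Hence $\delta_k'\to0$ a.s.

*Under H4c.* The martingale $\sum_{j\le n}a_j(\xi_j-\bar\xi)$ is bounded in $L^2$. It converges a.s., so $\delta_k'\to0$.

(ii) Let $\bar a_k$ be the second maximum in (2). The condition on $a_n/a_{n+1}$ gives $\bar a_k\le Ca_n$ for $n\in I_{k+1}$. By Doob's inequality, for large $k$,
$$E\delta_k'\le C\bar a_k^{1/2}\le C\sum_{n\in I_{k+1}}a_n^{3/2}.$$
The Cauchy–Schwarz and Hölder inequalities give
$$E\sum_na_n\|\xi_n\|\,\|\bar Z_n-z\|\le C\sum_na_nn^{-1/2}<\infty.$$
By (10), $\sum\delta_k<\infty$ a.s., and (3) gives $\sum a_ne_n<\infty$.

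(iii) Choose increasing integers $N_j\ge4^j$ with $N_ja_{N_j}^\beta\ge2^jj^\beta$. Let $U$ equal $j/a_{N_j}$ with probability $1/N_j$ for each $j\ge1$, and equal $1$ with the remaining probability. Then $EU^\beta\le2$.

For $n\le N_j$, we have $a_nj/a_{N_j}\ge j$. Hence $\sum_nP(a_nU\ge M)=\infty$ for every $M$. For independent copies $U_n$, it follows that $\limsup a_nU_n=\infty$ a.s.

Take $Z=(\epsilon\sqrt U,\epsilon)$, where $\epsilon$ is an independent symmetric sign. Its correlation $\rho$ is positive, $\lambda_1=1+\rho$ is simple, and both coordinates of $v_1$ are nonzero.

Suppose that $e_n\to0$, and write $X_n^1=(x_n,x_n')$. This sequence is bounded, and $|x_n|$ is eventually bounded away from $0$. Writing $Z_n-\bar Z_n=(z_n,z_n')$, we have
$$x_{n+1}-x_n=a_n\big((1-\Lambda_n^1)z_n^2x_n+z_nz_n'x_n'\big).$$
Along a subsequence where $a_nU_n\to\infty$, the right side is equivalent to $-\rho a_nU_nx_n$, which is unbounded. This is a contradiction. ∎

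### Proof of Theorem 3

(i) We treat, more generally, $a_n=b_n/n$, where $b_n>0$ tends to $a$ and is constant on each interval $[2^j,2^{j+1})$. Then $n_{k+1}/n_k\to e^{1/a}$, so each window meets a bounded number of these intervals.

Define $\xi_n$ as above, and let $\bar\xi$ be the limit of its Cesàro means. By H5, $\sum_{j\le n}(\xi_j-\bar\xi)=O(n\varepsilon_n)$. Apply (11) on each piece of a window, and then (10). Since $1/n=O(\varepsilon_n)$ and $\varepsilon_{n-1}\le2\varepsilon_n$, we obtain $\delta_k=O(\varepsilon_{n_k})$. So H2 holds and $e_n\to0$.

If $a\kappa>1$, choose $1/a<\kappa_0<\kappa'<\kappa$. For $n\in I_k$ and $l\le k$,
$$\varepsilon_{n_l}\le\frac n{n_l}\,\varepsilon_n\le Ce^{\kappa_0(k-l)}\varepsilon_n.$$
Substitution in (3) gives $e_n=O(\varepsilon_n)$.

(ii) Run two auxiliary copies of (1), with step sizes $1/n$ and their own initial values.

- The first uses $(A_n,Q_n)$ and $r+1$ vectors. It gives a convergent estimate of $\Delta=\min_{i\le r}(\lambda_i-\lambda_{i+1})$.
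- The second uses one vector, $q=1$, and the pair $(\tau_nI-Q_n,\tau_nI)$, where $\tau_n=\operatorname{tr}Q_n$. This pair satisfies H2. By Theorem 1, its eigenvalue estimate tends to $1-\mu/\operatorname{tr}Q$.

The running mean of $\tau_n$ tends to $\operatorname{tr}Q$. We therefore obtain estimates $\hat\kappa_n\to\kappa$ with memory $O(pr)$.

For $2^j\le n<2^{j+1}$, take $b_n=2/\hat\kappa_{2^j}$ if $\hat\kappa_{2^j}>0$, and $b_n=1$ otherwise. These gains do not depend on the initial value of the main process. The proof of (i) applies with $a=2/\kappa$. ∎

### Proof of Proposition 1

Choose even integers $0=N_0<N_1<\cdots$ such that the numbers $\eta_j=\varepsilon_{N_j}$ satisfy
$$\eta_1\le\tfrac14,\qquad\eta_{j+1}\le\tfrac14\eta_j,\qquad N_{j+1}\eta_{j+1}\ge2N_j\eta_j.$$
Put $\rho_1=1/2$. At stage $j$, that is, for $N_{j-1}<2m\le N_j$, set $Z_{2m}=-Z_{2m-1}=(1,u_m)$. Choose $u_m=\pm1$ so that the running sum of the terms $u_m-\rho_j$, over all stages so far, stays in $[-2,2]$. Then set $\rho_{j+1}=\rho_j+\eta_j$ if $\hat\lambda_{N_j}\le1+\rho_j$, and $\rho_{j+1}=\rho_j-\eta_j$ otherwise.

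All $\rho_j$ and their limit $\rho$ lie in $[1/6,5/6]$, and
$$|\rho-\rho_j|\le\tfrac43\eta_j,\qquad|\hat\lambda_{N_j}-1-\rho|\ge\tfrac23\eta_j.$$
The empirical mean is $O(1/n)$. For $N_{j-1}<n\le N_j$, the empirical covariance of the two coordinates differs from $\rho$ by at most
$$\frac Cn\Big(1+\sum_{1\le l<j}N_l\eta_l+n\eta_j\Big)\le C\varepsilon_n.$$
So H5 holds with $Q=I$, $\lambda_1=1+\rho$ and $\lambda_2=1-\rho$. ∎

### Proof of Theorem 4

Batch moment matrices average to their expectations, by the proof of Theorem 2(i). Moment matrices computed on all data converge by Birkhoff's theorem, so they average to their limits under H1 alone. By Lemma 2, all the regressions converge. Hence $B_n\to B$ and $\Omega_n\to\Omega$ a.s. Fix such a trajectory, and choose coordinates in which $\Omega=I$.

We use exterior powers, as in Monnez (2022), and a dichotomy of Poincaré–Perron type. Let $v_1,\dots,v_r$ be the leading unit eigenvectors of $B$. Fix $i\le r$ smaller than the dimension. Up to positive factors, $y_n=X_n^1\wedge\dots\wedge X_n^i$ solves an invertible linear recursion
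$$y_{n+1}=(I+a_n(S+E_n))y_n,\qquad E_n\to0,$$
whose coefficients do not depend on the initial value. The matrix $S$ is symmetric. Its largest eigenvalue $s_1$ is simple, with eigenvector $v=v_1\wedge\dots\wedge v_i$. Let $s_2<s_1$ be the next eigenvalue.

For any nonzero solution, put $c_n=\langle y_n,v\rangle^2/\|y_n\|^2$ and $h_n=\langle Sy_n,y_n\rangle/\|y_n\|^2$. Uniformly over solutions,
$$c_{n+1}=c_n+a_n\big(2c_n(s_1-h_n)+o(1)\big),\qquad s_1-h_n\ge(s_1-s_2)(1-c_n).$$
For each $\alpha\in(0,1)$, there is thus a rank $N$, independent of the solution, from which $c_n\ge\alpha$ implies $c_{n+1}\ge\alpha$. So $c_n$ converges. Its limit is $0$ or $1$, because $\sum a_n=\infty$.

Moreover, $\log\|y_{n+1}\|-\log\|y_n\|=a_n(h_n+o(1))$. The solutions with $c_n\to0$, together with the zero solution, are therefore exactly those with $\limsup t_n^{-1}\log\|y_n\|\le s_2$. They form a linear subspace. It is proper, since by invertibility some solution has $y_N=v$, and that solution has $c_n\to1$. Decomposable vectors span the exterior power, so the initial frames whose product falls in this subspace form a proper algebraic set, which is null.

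For a.e. initial frame and each $i\le r$, the span of $X_n^1,\dots,X_n^i$ thus converges to that of $v_1,\dots,v_i$. Orthonormality for $\Omega_n\to I$ gives $\operatorname{dist}(X_n^i,\{v_i,-v_i\})\to0$. Continuity of the Gram–Schmidt procedure gives $X_{n+1}^i-X_n^i\to0$, which fixes the sign. The convergence of the eigenvalue estimates follows, and H3 concludes the proof. ∎
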